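\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\evan}{\varepsilon^{\mathrm{van}}}
\newcommand{\etan}{\varepsilon^{\mathrm{tan}}}
\newcommand{\eout}{\varepsilon^{\mathrm{out}}}

\title{Volume of semialgebraic sets with Stokes constraints:\\
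Quasi-homogeneous singularities and sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the speed of the moment-SOS hierarchy with Stokes constraints for the volume of a compact basic semialgebraic set in $\R^n$. Henrion and Lasserre recently obtained an exponential rate for sublevel sets of quasi-homogeneous polynomials. We show that the quasi-homogeneity that matters is local, and concerns only the singular points of the boundary.

When these points are isolated, as they always are in the plane, the hierarchy built on tangent vector fields converges exponentially \emph{if and only if} each of them is a quasi-homogeneous singularity. Otherwise the error is bounded below by a power of the relaxation order $r$, and under an exterior cone condition its exact order is $r^{-n}$. For sets defined by one polynomial (with real branches if $n=2$), the obstruction persists for outward-pointing fields and arbitrary positivity certificates.

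For arbitrary singularities the error is $O(r^{-c})$, where $c\ge2$ is the codimension of the locus where quasi-homogeneity fails, and every exponent from $2$ to $n$ occurs. For the original Stokes constraints, the whole singular locus plays this role. On a polytope their error has exact order $r^{-2}$, while tangent fields converge exponentially.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given real polynomials $g_1,\dots,g_m$ in $n\ge2$ variables defining a compact set
\begin{equation}\label{eq:K}
K:=\{x\in\R^n : g_1(x)\ge0,\dots,g_m(x)\ge0\},
\end{equation}
we want certified bounds on its Lebesgue measure $\vol K$. The moment-SOS hierarchy provides them by semidefinite programming. It is usually reinforced with linear equations coming from the divergence theorem, called Stokes constraints. This paper is about how much these equations gain, and which feature of $K$ decides it.

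\paragraph{Randomized and symbolic-numeric methods}
Random walks approximate the volume of a convex body in polynomial time \cite{dfk}, with a probabilistic guarantee. For semialgebraic sets in few variables, Picard--Fuchs equations give many certified digits \cite{lms}, through computer algebra.

\paragraph{Moment-SOS hierarchies}
The hierarchy of \cite{hls} majorizes the indicator of $K$ by polynomials, and it converges slowly. Lasserre \cite{las17} accelerated it with vector fields that vanish on the boundary. Tacchi, Lasserre and Henrion \cite{tlh} allowed outward-pointing fields, and proved that the dual problem then has a continuous solution when the boundary is smooth.

\paragraph{Convergence rates}
The first rates were logarithmic \cite{kh}. Schlosser, Tacchi and Lazarev \cite{stl} obtained algebraic rates with an exponent of order $1/n$, and a better such exponent with Stokes constraints on a smooth boundary. Extending \cite{las19}, Henrion and Lasserre \cite{hl} found an exponential rate, with an explicit ratio, for $K=\{g\le1\}$ with $g$ positive and quasi-homogeneous. Their argument rests on the weighted Euler identity. They suggest that for general $g$ the rate should depend on critical values, and not on quasi-homogeneity itself.

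\paragraph{Scope of this paper}
The rates with Stokes constraints in \cite{stl,hl} concern smooth boundaries, whereas two constraints that meet already create a corner. We allow arbitrary singularities. Global quasi-homogeneity turns out to be unnecessary. However, at an isolated singular point of the boundary, a local Euler identity is exactly what exponential convergence requires.

\subsection{Quasi-homogeneous singularities}

Let $h$ be the squarefree part of $g_1\cdots g_m$, and let $H\subset\C^n$ be its zero set. The singular locus $S$ of $H$ is the complex zero set of the ideal
\[
J:=(h,\partial_1h,\dots,\partial_nh)\subset\R[x].
\]
We say that $h$ is \emph{quasi-homogeneous at} $a\in H$ if, in some holomorphic coordinates $y$ centred at $a$, it is a unit times a polynomial that is homogeneous for positive integer weights $w_i$. We then call $\sum_iw_iy_i\,\partial/\partial y_i$ an \emph{Euler field} at $a$. Smooth points, normal crossings and points of hyperplane arrangements are quasi-homogeneous. Write $\cO_a$ for the ring of holomorphic germs at $a$. For an isolated point $a$ of $S$, Saito's theorem \cite{saito} states that
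\begin{equation}\label{eq:saito}
h\text{ is quasi-homogeneous at }a\iff h\in(\partial_1h,\dots,\partial_nh)\,\cO_a .
\end{equation}

Let $Z\subset S$ be the Zariski closure of the set of points of $H$ where $h$ is not quasi-homogeneous. For an algebraic set $X\subset\C^n$, let $c(X)$ be the smallest codimension of an irreducible component of $X$ that meets $K$, with $c(X)=\infty$ if there is none. Since $h$ is squarefree,
\[
2\le c(S)\le c(Z).
\]

\subsection{The volume problem}

Let $B:=[-1,1]^n$ and $U:=\{x\in\R^n: g_j(x)>0\text{ for all }j\}=K\setminus H$. Let $U_1,\dots,U_s$ be the connected components of $U$.

\begin{assumption}[Bounding box]
The set $U$ is nonempty and $K\subset\inte B$.
\end{assumption}

\begin{assumption}[Boundary]\label{ass:bd}
The set $K$ is the closure of $U$, and $U$ is the interior of $K$.
\end{assumption}

Assumption~\ref{ass:bd} gives $\partial K=K\cap H$. It is not used in Sections~\ref{sec:solve} and~\ref{sec:upper}. Throughout, $r\ge2$, and $C$ denotes a large constant that is independent of $r$ and may change from line to line.

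\paragraph{Running example}
For $|t|\le1$ let $K_t:=\{h_t\ge0\}\subset\R^2$, where
\[
h_t(x):=x_2^5-2x_2^6-x_1^4+t\,x_1^2x_2^3 .
\]
Since $h_t\le x_2^5-\frac32x_2^6-\frac12x_1^4$, we have $K_t\subset\{0\le x_2\le\frac23,\ x_1^4\le2x_2^5\}$. Solving $h_t=\nabla h_t=0$ gives $S=\{0\}$. For $t=0$, the coordinate $y_2=x_2(1-2x_2)^{1/5}$ turns $h_0$ into $y_2^5-x_1^4$, which is quasi-homogeneous. In general,
\[
5x_1\partial_1h_t+4x_2\partial_2h_t-20h_t=2t\,x_1^2x_2^3-8x_2^6 .
\]
In $\cO_0/(\partial_1h_t,\partial_2h_t)$ the monomial $x_1^2x_2^3$ is nonzero, and all monomials of larger degree for the weights $(5,4)$ vanish \cite[\S12]{agv}. By \eqref{eq:saito}, $h_t$ is not quasi-homogeneous at the origin when $t\ne0$.

\subsection{Background: three families of Stokes constraints}

Let $Q_r(B)$ be the quadratic module generated by the $1-x_i^2$, truncated at degree $2r$. Let $Q_r(K)$ be obtained by adding the generators $g_j$. For a module $\cV$ of polynomial vector fields, the error of the SOS relaxation of order $r$ is
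\begin{equation}\label{eq:sos}
\inf\Bigl\{\int_Bp\,dx-\vol K\ :\ p\in Q_r(B),\ \ p-1-\dive u\in Q_r(K),\ \ u\in\cV,\ \deg u\le2r\Bigr\}.
\end{equation}
We denote it by $\evan_r$ for the \emph{vanishing} fields $u=hv$ of \cite{las17}. We denote it by $\etan_r$ for the \emph{tangent} fields, those with $u\cdot\nabla h=bh$ for some $b$. Tangency is a linear condition on $(u,b)$, so both problems are semidefinite programs with the same matrix blocks.

Let $\nu$ be the outward normal on $\partial K\setminus S$. We write $\eout_r$ for the infimum of the same objective over all $p,u$ of degree at most $2r$ satisfying the pointwise inequalities
\[
p\ge0\text{ on }B,\qquad p-1-\dive u\ge0\text{ on }K,\qquad u\cdot\nu\ge0\text{ on }\partial K\setminus S .
\]
For such a pair the divergence theorem splits the error into three nonnegative terms:
\begin{equation}\label{eq:split}
\int_Bp\,dx-\vol K=\int_{B\setminus K}p\,dx+\int_K(p-1-\dive u)\,dx+\int_{\partial K}u\cdot\nu\,d\sigma .
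\end{equation}
Thus $0\le\eout_r\le\etan_r\le\evan_r$. The hierarchy of \cite{tlh}, which is the one analysed in \cite{stl,hl}, has $m=1$ and $g_1=h$. It asks for an SOS certificate of $-u\cdot\nabla h\ge0$ modulo $h$. Up to a fixed shift of $r$, its error lies between $\eout_r$ and $\etan_r$.

\subsection{Contribution}

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item \textbf{A necessary and sufficient condition for exponential convergence.}
For isolated singularities, $\etan_r$ decays exponentially if and only if $h$ is quasi-homogeneous at every singular point of $\partial K$. No rate lies between the algebraic and the exponential ones (Theorem~\ref{thm:main}). The same criterion governs the hierarchy of \cite{tlh}, provided the branches are real when $n=2$.

\item \textbf{Sharp exponents for arbitrary singularities.}
We always have $\evan_r=O(r^{-c(S)})$ and $\etan_r=O(r^{-c(Z)})$, where an infinite exponent means exponential decay (Theorem~\ref{thm:upper}). In particular both errors are $O(r^{-2})$ in every dimension, with no {\L}ojasiewicz exponent. These exponents are attained (Corollary~\ref{cor:corners} and Proposition~\ref{prop:all}).
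\end{enumerate}

Several tools are borrowed. Lemma~\ref{lem:cert} combines Oka's classical lifting of a polynomial polyhedron with composition of SOS certificates, as in \cite{hl}. Proposition~\ref{prop:van} is a variant of the Poincar\'e lemma for infinitesimal neighbourhoods \cite{herrera}. Local Euler fields are used in the spirit of \cite{cnm}. Lemma~\ref{lem:saito} is a form of the obstruction to the Poincar\'e lemma studied in \cite{reiffen,saito}. Point masses satisfying integration by parts relations also appear as obstructions for Feynman integrals in \cite{obstruction}.

\section{The analytic Stokes equation}\label{sec:solve}

By \eqref{eq:split}, a good certificate is a polynomial $p$ that is small outside $K$ and nearly satisfies $p-1=\dive u$ on $K$. This section identifies functions that are exactly such divergences, with $u$ analytic across the boundary.

\subsection{Solvable ideals}

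Let $\cO(K)$ be the ring of germs of holomorphic functions along $K$. A compact subset of $\R^n$ has a basis of Stein neighbourhoods in $\C^n$. Cartan's Theorem~B \cite{hormander} therefore applies to it: coherent sheaves have no higher cohomology, and taking their sections is exact. Since $\cO_a$ is flat over $\R[x]$, every holomorphic tangent field at $a$ is an $\cO_a$-combination of polynomial ones.

Call $f\in\cO(K)$ \emph{balanced} if $\int_{U_i}f\,dx=0$ for $i=1,\dots,s$.

\begin{lemma}[Stokes identity]\label{lem:stokes}
If $u\in\cO(K)^n$ and $u\cdot\nabla h=bh$ with $b\in\cO(K)$, then $\dive u$ is balanced.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. The field $\chi(h/\delta)u$ restricted to $U_i$ has compact support, so
\[
\int_{U_i}\chi(h/\delta)\dive u\,dx=-\int_{U_i}b\,(h/\delta)\,\chi'(h/\delta)\,dx .
\]
Let $\delta\to0$ and use dominated convergence.
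\end{proof}

Let $\cV$ be the module of vanishing or of tangent fields, with generators $\theta_1,\dots,\theta_q$. An ideal $I\subset\R[x]$ is \emph{solvable for} $\cV$ if it contains a power of $h$ and every balanced $f\in I\cO(K)$ can be written as
\begin{equation}\label{eq:solve}
f=\sum_l\dive(v_l\theta_l),\qquad v_l\in\cO(K).
\end{equation}

\subsection{Vanishing fields}

\begin{proposition}[Solvability modulo the singular locus]\label{prop:van}
Some power $J^N$ is solvable for the vanishing fields.
\end{proposition}

\begin{proof}
\emph{Step 1 (an exact complex on a resolution).}
By \cite{hironaka} there is a composition of blow-ups $\pi:Y\to\C^n$, with smooth centres above $S$, such that $E:=\pi^{-1}(H)$ is a simple normal crossing divisor and $J\cO_Y=\cO_Y(-D)$ for a divisor $D$. Choose an effective divisor $A$ supported above $S$ with $-A$ relatively ample. Replacing $A$ by $A+D$, we may assume $A\ge D$. For $k\ge0$ put
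\[
\mathcal L_k^p:=\Omega_Y^p(\log E)(-E-kA).
\]
Suppose that $E=\{y_1\cdots y_e=0\}$ locally, and let $\beta_i\ge1$ be the multiplicities of $E+kA$. Sections of $\mathcal L_k^p$ are series in the forms $y^\alpha\omega$ with $\alpha_i\ge\beta_i$ for $i\le e$, where $\omega$ is a product of factors $dy_i/y_i$ ($i\le e$) and $dy_i$ ($i>e$). These sections are holomorphic. They are stable under $d$ and under the contraction $\iota$ with $y_1\partial/\partial y_1$. The operator $d\iota+\iota d$ multiplies $y^\alpha\omega$ by $\alpha_1\ge1$, so it is invertible. Hence the analytic complex $\mathcal L_k^\bullet$ is exact in all degrees at each point of $E$.

\emph{Step 2 (descent).}
Put $\mathcal G^p:=\pi_*\mathcal L_k^p$. It is a coherent subsheaf of the sheaf $\Omega^p$ of holomorphic forms on $\C^n$. Algebraic and analytic direct images agree because $\pi$ is projective. For large $k$, Serre vanishing gives $R^i\pi_*\mathcal L_k^p=0$ for all $i>0$. Then $\mathcal G^\bullet$ represents $R\pi_*\mathcal L_k^\bullet$. By Step~1 and proper base change, it is exact at each point of $H$. Outside $H$ it is the holomorphic de Rham complex.

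Outside $S$, every $\pi_*\mathcal L_k^p$ equals $\mathcal K^p:=h\Omega^p+dh\wedge\Omega^{p-1}$. By the Nullstellensatz, $J^{k_1}\pi_*\mathcal L_0^{n-1}\subset\mathcal K^{n-1}$ for some $k_1$. The Artin--Rees lemma for proper maps \cite[3.3.2]{ega} gives $k_0$ such that, for $k\ge k_0$,
\[
\mathcal G^{n-1}\subset\pi_*(J^k\mathcal L_0^{n-1})\subset J^{k-k_0}\pi_*\mathcal L_0^{n-1}.
\]
We fix $k$ so large that $\mathcal G^{n-1}\subset\mathcal K^{n-1}$ as well. Since $\mathcal G^n=\Omega^n$ outside $S$, we have $J^N\Omega^n\subset\mathcal G^n$ for some $N$.

\emph{Step 3 (counting the obstructions).}
Let $j:U\to K$ be the inclusion. On $K$, the complex $\mathcal G^\bullet$ resolves the extension by zero $j_!\C$, and its terms are acyclic by Theorem~B. Therefore
\begin{equation}\label{eq:coker}
\mathcal G^n(K)/d\mathcal G^{n-1}(K)\cong H^n(K,j_!\C)=H^n_c(U,\C)\cong\C^s .
\end{equation}
By Theorem~B again, each $\eta\in\mathcal G^{n-1}(K)$ has the form $h\eta_1+dh\wedge\eta_2$ with $\eta_1,\eta_2$ holomorphic near $K$. Thus $d\eta=d(h(\eta_1-d\eta_2))=\dive(hv)\,dx$ with $v\in\cO(K)^n$.

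By Lemma~\ref{lem:stokes}, integration over $U_1,\dots,U_s$ defines a linear map from the quotient \eqref{eq:coker} to $\C^s$. It is onto, because these $s$ integrals are linearly independent on $h^N\C[x]$ by the Weierstrass theorem. Both spaces have dimension $s$, so the map is injective. Every balanced $f\in J^N\cO(K)$ is therefore of the form $\dive(hv)$.
\end{proof}

\subsection{Tangent fields and local Euler identities}

\begin{proposition}[Removing quasi-homogeneous singularities]\label{prop:tan}
There is an ideal $\fa\subset\R[x]$, solvable for the tangent fields, whose complex zero set is contained in $Z$.
\end{proposition}

\begin{proof}
For a vector field $\theta$, let $\delta_\theta$ be the operator $f\mapsto\dive(f\theta)$. In the algebra $\mathcal D$ of differential operators with coefficients in $\R[x]$, let $\mathcal R$ be the right ideal generated by $J^N$ and the $\delta_{\theta_l}$. Put $\fa:=\mathcal R\cap\R[x]$.

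An element $e\in\fa$ satisfies an operator identity $e=\sum_l\delta_{\theta_l}P_l+\sum_ie_iP'_i$ with $e_i\in J^N$. Applying such identities to elements of $\cO(K)$ writes any $f\in\fa\cO(K)$ as a sum \eqref{eq:solve} plus some $f'\in J^N\cO(K)$. If $f$ is balanced, so is $f'$, and Proposition~\ref{prop:van} applies to $f'$. Hence $\fa$ is solvable.

Suppose that an irreducible component $X\subset S$ of its zero set is not contained in $Z$. Take a general point $a\in X$. It is a smooth point of $X$, it lies on no other component, and it has an Euler field $\xi$.

\emph{Step 1 (tangent fields span $T_aX$).}
The identity $\theta(e)=\delta_\theta e-e\delta_\theta$ shows that tangent fields preserve $\fa$. Their flows therefore preserve $X$. Near the general point $a$, they span an involutive distribution of constant rank on $X$. This distribution contains $\xi$, whose backward flow contracts a neighbourhood of $a$ to $a$. Every local first integral is thus constant. By the Frobenius theorem the rank is $\dim X$.

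\emph{Step 2 (a transversal Euler field).}
Move a transversal slice along the flows of $\dim X$ tangent fields that span $T_aX$. This gives coordinates $(y,z)$ centred at $a$ in which $X=\{y=0\}$ and $h$ is a unit times a function of $y$. Let $\xi^y(y,z)$ be the $y$-component of $\xi$, and put $\theta:=\xi^y(y,0)\cdot\partial_y$. This field is tangent to $H$ and vanishes on $X$. Since $\xi$ is tangent to $X$, its linear part is block triangular. The linear part $L$ of $\xi^y(y,0)$ therefore has positive eigenvalues.

\emph{Step 3 (inversion).}
The operator $\delta_\theta$ preserves the ideals $(y)^i\subset\cO_a$. On $(y)^i/(y)^{i+1}$ it acts by a constant matrix, namely $\operatorname{tr}L$ plus the action of $Ly\cdot\partial_y$ on forms of degree $i$. All eigenvalues of this matrix are positive. Choose $k$ with $(y)^k\subset\fa\cO_a$, and let $\beta$ be the product of the characteristic polynomials for $i<k$. Then $\beta(0)\ne0$, and $\beta(\delta_\theta)$ maps $\cO_a$ into $(y)^k$.

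Write $\beta(\delta_\theta)=\sum_\alpha c_\alpha\partial^\alpha$. Applying it to monomials of increasing degree shows that all $c_\alpha$ lie in $(y)^k$. So $\beta(\delta_\theta)$ belongs to the right ideal $\mathcal R_a$ generated by $\mathcal R$ among operators with coefficients in $\cO_a$. So does $\delta_\theta$, since $\theta=\sum_lv_l\theta_l$ gives $\delta_\theta=\sum_l\delta_{\theta_l}v_l$. It follows that $\beta(0)\in\mathcal R_a$, that is, $(\mathcal D/\mathcal R)\otimes_{\R[x]}\cO_a=0$. By flatness this module contains $\cO_a/\fa\cO_a$, which is nonzero. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:ideal}
The vanishing (resp.\ tangent) fields have a solvable ideal $I$ whose complex zero set has codimension at least $c(S)$ (resp.\ $c(Z)$). If this number is infinite, then $I=\R[x]$.
\end{corollary}

\begin{proof}
In a primary decomposition of $J^N$ (resp.\ $\fa$), discard the components with no zero in $K$. Each of them contains a unit of $\cO(K)$, the sum of the squares of its generators. So the ideal generated in $\cO(K)$ does not change.
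\end{proof}

\section{Upper bounds on the error}\label{sec:upper}

We turn analytic solutions into SOS certificates at an exponentially small cost. It then remains to make $p-1$ belong to a solvable ideal, and the cost of this is given by a dimension count.

\subsection{From analytic solutions to SOS certificates}

Let $T_\alpha(y):=\prod_iT_{\alpha_i}(y_i)$ be the tensor Chebyshev polynomials. For $F=\sum_\alpha F_\alpha T_\alpha$ and $\rho\ge1$, put $\|F\|_\rho:=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$. The identities
\[
1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12\sum_i\bigl(1-T_{\alpha_i}(y_i)^2\bigr)\prod_{l<i}T_{\alpha_l}(y_l)^2,
\qquad 1-T_k(t)^2=(1-t^2)\bigl(T_k'(t)/k\bigr)^2
\]
show that for every real polynomial $P$, in any number of variables,
\begin{equation}\label{eq:cheb}
\|P\|_1+P\ \text{ lies in the quadratic module of the cube, truncated at degree }2\deg P.
\end{equation}
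After scaling the $g_j$, we may assume $\|g_j\|_1\le1$.

\begin{lemma}[Certificates of linear degree]\label{lem:cert}
Let $I$ be solvable for $\cV$. There is $C$ with the following property. For every $k\ge1$ and every balanced $f\in I$ with $\deg f\le k$ and $\int_B|f|\le1$, some $u\in\cV$ of degree at most $Ck$ satisfies
\[
e^{-k}+f-\dive u\in Q_{Ck}(K).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (lifting to a cube).}
The map $\Phi(x):=(x,2g_1(x)-1,\dots,2g_m(x)-1)$ is a closed embedding of $\C^n$, and $K$ is the preimage of the cube $[-1,1]^{n+m}$. Denote the coordinates of the cube by $(x,z)$. By Theorem~B, every element of $\cO(K)$ is $V\circ\Phi$ with $V$ holomorphic near the cube. The kernel of this restriction map is generated by the $z_j-2g_j(x)+1$.

The chain rule gives first-order operators $\Lambda_l$, with real polynomial coefficients, such that $(\Lambda_lV)\circ\Phi=\dive((V\circ\Phi)\theta_l)$. If $f$ is holomorphic near $B$ and satisfies \eqref{eq:solve}, then on the cube
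\begin{equation}\label{eq:lift}
f(x)=\Lambda(V,R):=\sum_l\Lambda_lV_l+\sum_j(z_j-2g_j(x)+1)R_j ,
\end{equation}
with $V_l,R_j$ holomorphic near the cube. Their Chebyshev coefficients decay geometrically, so $\|(V,R)\|_\rho<\infty$ for some $\rho>1$.

\emph{Step 2 (uniformity).}
Let $\mathcal B$ consist of the bounded holomorphic functions on $\{|x_i|<2\}$ that are balanced and lie in $I\cO(K)$. By Theorem~B the last condition can be checked in each $\cO_a$, $a\in K$, where ideals are closed. So $\mathcal B$ is a Banach space for the supremum norm.

For $\rho=1+1/i$, the triples $(f,V,R)$ satisfying \eqref{eq:lift} with $f\in\mathcal B$ and $\|(V,R)\|_\rho<\infty$ also form a Banach space. By Step~1, the projections of these countably many spaces cover $\mathcal B$. By the Baire and open mapping theorems, one projection is onto and open. Hence there are fixed $\rho>1$ and $C$ such that \eqref{eq:lift} always has a solution with $\|(V,R)\|_\rho\le C\|f\|_{\mathcal B}$.

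\emph{Step 3 (truncation).}
The polynomial $f$ of the statement has $\|f\|_{\mathcal B}\le C^k$. Take a solution from Step~2, keep the real parts of its coefficients, and truncate it at degree $d\ge k$ to get $(V^d,R^d)$. The polynomial
\[
P:=f-\Lambda(V^d,R^d)=\Lambda(V-V^d,R-R^d)
\]
has degree at most $d+C$. The norm $\|\cdot\|_1$ is submultiplicative and $\|T_i'\|_1=i^2$, so $\|P\|_1\le C^k\rho^{-d/2}$. Taking for $d$ a large multiple of $k$ gives $\|P\|_1\le e^{-k}$.

With $u:=\sum_l(V_l^d\circ\Phi)\theta_l$ we have $f-\dive u=P\circ\Phi$. Now compose the certificate \eqref{eq:cheb} with $\Phi$. The generator $1-z_j^2$ becomes
\[
4g_j(1-g_j)=4(1-g_j)^2g_j+4g_j^2(1-g_j).
\]
This lies in $Q_C(K)$, because $1-g_j\in Q_C(B)$ by \eqref{eq:cheb}.
\end{proof}

\subsection{Polynomials concentrated near a variety}

The next proof uses the averaging argument familiar from von Neumann dimensions over amenable groups.

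\begin{lemma}[Dimension count]\label{lem:needle}
Let $I\subset\R[x]$ have a complex zero set of codimension at least $c$, where $c\le n$. For every $k\ge1$ there is $W\in1+I$ with $\deg W\le2nk$ and $\int_BW^2dx\le Ck^{-c}$.
\end{lemma}

\begin{proof}
Put $x_i=\cos\varphi_i$. In $L^2$ of the torus, let $\mathcal P$ be spanned by the $(2k+1)^n$ orthonormal characters $e_\alpha=e^{i\alpha\cdot\varphi}$ with $|\alpha_i|\le k$. Each $F\in\mathcal P$ is uniquely of the form
\[
F=\sum_{\sigma\subset\{1,\dots,n\}}f_\sigma(x)\prod_{i\in\sigma}\sin\varphi_i,\qquad\deg f_\sigma\le nk.
\]
Let $\mathcal M\subset\mathcal P$ be the subspace where all $f_\sigma$ lie in $I\C[x]$. The affine Hilbert function of $I$ grows at most with degree $n-c$, so
\[
\sum_\alpha\operatorname{dist}(e_\alpha,\mathcal M)^2=\dim\mathcal P/\mathcal M\le Ck^{n-c}.
\]
Hence $\|1-e_{-\alpha}F\|^2=\|e_\alpha-F\|^2\le Ck^{-c}$ for some $\alpha$ and some $F\in\mathcal M$.

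Take the real part of $e_{-\alpha}F$ and average it over the sign changes of the $\varphi_i$. The result is a polynomial $f(x)\in I$ of degree at most $2nk$, and it is no farther from $1$. Put $W:=1-f$, and use $dx\le d\varphi$ on $[0,\pi]^n$.
\end{proof}

\subsection{Algebraic and exponential convergence rates}

\begin{theorem}[Rates for arbitrary singularities]\label{thm:upper}
We have
\[
\evan_r\le Cr^{-c(S)}\qquad\text{and}\qquad\etan_r\le Cr^{-c(Z)} .
\]
If $c(S)$ (resp.\ $c(Z)$) is infinite, then $\evan_r$ (resp.\ $\etan_r$) is at most $Ce^{-r/C}$.
\end{theorem}

\begin{proof}
Let $I$ be given by Corollary~\ref{cor:ideal}, with $h^{2N}\in I$. For large $k$, take $W$ from Lemma~\ref{lem:needle}, or $W=0$ if $I=\R[x]$. Pick points $a_i\in U_i$ and put
\[
\phi_i:=\kappa_i\,h^{2N}\Bigl(1-\frac{|x-a_i|^2}{4n}\Bigr)^{2k},
\]
with $\kappa_i>0$ chosen so that $\int_B\phi_i=1$. The bracket is nonnegative on $B$, and its unique maximum is at $a_i$, where $h\ne0$. Hence $\int_{B\setminus U_i}\phi_i\le Ce^{-k/C}$.

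Choose $\lambda_1,\dots,\lambda_s$ so that $p_0-1$ is balanced, where
\[
p_0:=W^2+\sum_i\lambda_i\phi_i .
\]
This is a linear system. As $k\to\infty$, its matrix tends to the identity and its right-hand side tends to $(\vol U_i)_i$. So the $\lambda_i$ are positive and bounded for large $k$. Thus $p_0$ is a sum of squares of degree at most $Ck$, with $p_0-1\in I$ and $\int_B|p_0-1|\le C$.

Apply Lemma~\ref{lem:cert} to $(p_0-1)/C$. It gives a field $u$ such that $(p,u)$, with $p:=p_0+Ce^{-k}$, is feasible in \eqref{eq:sos} at order $Ck$. Since $\int_Kp_0=\vol K$,
\[
\int_Bp\,dx-\vol K\le\int_{B\setminus K}p_0\,dx+Ce^{-k}\le\int_BW^2dx+Ce^{-k/C}.
\]
The error is nonincreasing in $r$, so we conclude by taking $k=\lfloor r/C\rfloor$.
\end{proof}

\section{Lower bounds on the error}\label{sec:lower}

Where the divergence of every admissible field vanishes, the Stokes constraints do not help, and $p$ must be at least $1$. We show that this happens at isolated singularities that are not quasi-homogeneous, and we measure the mass that it forces outside $K$.

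\subsection{Point values and integrals}

A nonempty set $M\subset\partial K$ has an \emph{exterior double cone} if $M+\Gamma\subset B\setminus K$ for some
\[
\Gamma=\{t\omega:0<|t|<\rho,\ \omega\in G\},
\]
where $\rho>0$ and $G$ is a nonempty open subset of the unit sphere. Part (i) below follows the cusp method of \cite{pp}.

\begin{lemma}\label{lem:mass}
Let $F$ be a polynomial of degree at most $2r$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item If $a$ lies in the closure of a bounded open semialgebraic set $O$, then $|F(a)|\le r^C\int_O|F|\,dx$.
\item Let $M$ be a $k$-dimensional $C^1$ manifold with exterior double cone $\Gamma$. If $F\ge1$ on $M$ and $F\ge0$ on $M+\Gamma$, then $\int_{M+\Gamma}F\,dx\ge r^{k-n}/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Curve selection and the {\L}ojasiewicz inequality give an analytic arc $\gamma$ with $\gamma(0)=a$ and an integer $l$ such that the ball of centre $\gamma(t)$ and radius $2t^l$ lies in $O$ for small $t>0$. After truncating its Taylor series and halving the radius, we may assume that $\gamma$ is polynomial. Nikolskii's inequality on these balls bounds the polynomial $t^{ln}F(\gamma(t))$ by $r^C\int_O|F|$ on an interval $[0,t_0]$. Its derivative of order $ln$ at $0$ is $(ln)!\,F(a)$. Markov's inequality concludes.

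(ii) Put $c=n-k$. Choose a $c$-dimensional subspace $\Pi$ that meets $G$ and is transversal to $M$ at some point. Shrink $M$ and $\rho$ so that addition is injective on $M\times(\Gamma\cap\Pi)$, with Jacobian bounded below. A polynomial $P\ge0$ on $[-\rho,\rho]$ of degree at most $2r$ satisfies
\[
P(0)\le Cr^c\int_{-\rho}^\rho P(t)\,|t|^{c-1}dt .
\]
Indeed, after symmetrizing and taking $t^2$ as variable, this is the endpoint estimate for the Christoffel function of a Jacobi weight with exponent $c/2-1$ \cite{szego}. Apply it to $P(t)=F(x+t\omega)$, and integrate over $\omega\in G\cap\Pi$ and $x\in M$.
\end{proof}

\begin{proposition}[Basic lower bounds]\label{prop:lower}
We always have $\eout_r\ge C^{-r}$. Suppose that $\dive u=0$ on a nonempty set $M\subset\partial K$ for every $u\in\cV$. Then the error \eqref{eq:sos} is at least $r^{-C}$. It is at least $r^{k-n}/C$ if $M$ is a $k$-dimensional $C^1$ manifold with an exterior double cone.
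\end{proposition}

\begin{proof}
By \eqref{eq:split}, the error of a feasible pair is at least $\int_{B\setminus K}p$. Since $B\setminus K$ contains a ball, $\vol K\le\int_Bp\le C^r\int_{B\setminus K}p$. This proves the first claim. For the others, feasibility gives $p\ge1$ on $M$, and Lemma~\ref{lem:mass} applies.
\end{proof}

\subsection{The obstruction at a singular point}

\begin{lemma}[Vanishing divergence]\label{lem:saito}
Let $a$ be an isolated point of $S$ at which $h$ is not quasi-homogeneous. Every formal vector field $u$ at $a$ with $u\cdot\nabla h=bh$ satisfies $u(a)=0$ and $\dive u(a)=0$.
\end{lemma}

\begin{proof}
Take $a=0$ and work in $\C[[x]]$, with maximal ideal $\fm$. Differentiating $u\cdot\nabla h=bh$ shows that the derivation $u$ preserves the proper ideal generated by $J$. This ideal contains $x_i^k$ for some $k$. Applying $u$ to it $k$ times gives $k!\,u_i(0)^k=0$, so $u(0)=0$. Also $b(0)=0$, by \eqref{eq:saito} and faithful flatness.

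By the Poincar\'e--Dulac theorem, the semisimple part of $u$ is $u_{\mathrm s}=\sum_i\lambda_iy_i\,\partial/\partial y_i$ in suitable formal coordinates. We have $\dive u(0)=\sum_i\lambda_i$. Modulo each power of $\fm$, the operator $u_{\mathrm s}$ is a polynomial in $u$, so it preserves $(h)$. The components of $h$ in the eigenspaces of $u_{\mathrm s}$ therefore lie in $(h)$.

Since $b(0)=0$, the linear part of $u$ annihilates the lowest-degree form of $h$, and so does $u_{\mathrm s}$. Hence the component $f$ of $h$ with eigenvalue $0$ has the same order as $h$, and is a unit times $h$.

As $f$ has an isolated singularity, its partial derivatives form a regular sequence. The relation $\sum_i\lambda_iy_i\partial_if=0$ is then a Koszul relation: $\lambda_iy_i=\sum_jA_{ij}\partial_jf$ with $A$ skew-symmetric. Linear terms give $\operatorname{diag}(\lambda)=A(0)\nabla^2f(0)$. The product of a skew-symmetric and a symmetric matrix has trace zero.
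\end{proof}

\subsection{Outward-pointing fields}

A field that is not exactly tangent can have nonzero divergence at $a$. The next lemma shows that it must then pay in flux.

\begin{lemma}[Flux inequality]\label{lem:flux}
Let $m=1$, and let $a\in\partial K$ be as in Lemma~\ref{lem:saito}. If $n=2$, assume that all branches of $H$ at $a$ are real. Then every polynomial field $u$ of degree at most $2r$ satisfies
\[
|\dive u(a)|\le r^C\int_{\partial K}|u\cdot\nu|\,d\sigma .
\]
\end{lemma}

\begin{proof}
Here $\partial K=H\cap\R^n$. The real points of a resolution of $H$ over $\R$ form a compact nonsingular real algebraic set $Y$ of pure dimension $n-1$. We embed it in a Euclidean space so that $\pi:Y\to\partial K$ is a coordinate projection. The map $\pi$ is a diffeomorphism over $\partial K\setminus S$, and $\pi^{-1}(S)$ is nowhere dense. By Assumption~\ref{ass:bd}, $\partial K$ disconnects every small ball around $a$. So $a$ is a limit of regular boundary points, and $\pi^{-1}(a)\ne\emptyset$.

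\emph{Step 1 (finitely many Taylor coefficients).}
Let $R:=\R[[x-a]]$, with maximal ideal $\fm$. For $y\in\pi^{-1}(a)$, the series $F\in R$ such that $F\circ\pi$ vanishes formally at $y$ form a prime ideal containing $h$. Its height is one, because $\pi$ has generic rank $n-1$ near $y$. It is therefore generated by an irreducible factor of $h$.

If $n\ge3$, the isolated hypersurface singularity is normal, so $h$ is irreducible in $R$. If $n=2$, each factor of $h$ is a real branch and comes from some $y$. In both cases there are finitely many points $y_i\in\pi^{-1}(a)$ whose prime ideals intersect in $(h)$.

Let $M_k\subset R^n$ be the module of fields $u$ such that $F_u:=(u\cdot\nabla h)\circ\pi$ vanishes to order $k$ at every $y_i$. The intersection $M_\infty$ of the $M_k$ consists of formal tangent fields. Chevalley's lemma \cite{chevalley} says that, in a finitely generated module over a complete local ring, a decreasing sequence of submodules with zero intersection tends to zero adically. Thus $M_k\subset M_\infty+\fm^2R^n$ for some $k$. By Lemma~\ref{lem:saito}, the linear form $u\mapsto\dive u(a)$ vanishes on $M_k$. It is therefore a fixed combination of Taylor coefficients of $F_u$, and
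\[
|\dive u(a)|\le C\|F_u\|_{C^k(Y)} .
\]

\emph{Step 2 (Markov inequality).}
On a compact smooth algebraic manifold without boundary, tangential derivatives of a polynomial $F$ are bounded by $C\deg F\,\max_Y|F|$ \cite{blmt}. Iterate this along finitely many polynomial fields that span the tangent spaces of $Y$. This gives $\|F_u\|_{C^k(Y)}\le r^C\max_Y|F_u|$.

The same inequality shows that $|F_u|$ is at least half its maximum on some ball of radius $1/(Cr)$ in $Y$. The squared Jacobian of $\pi$ is analytic and vanishes to bounded order on $Y$. So the image of this ball has area at least $r^{-C}$. Therefore $\max_Y|F_u|\le r^C\int_{\partial K}|u\cdot\nabla h|\,d\sigma$. Finally, $|u\cdot\nabla h|\le C|u\cdot\nu|$ on $\partial K\setminus S$.
\end{proof}

\section{The quasi-homogeneity criterion}\label{sec:main}

We now combine the upper and lower bounds.

\begin{theorem}[Exponential convergence is equivalent to quasi-homogeneity]\label{thm:main}
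Suppose that every point of $S\cap K$ is isolated in $S$, which is automatic if $n=2$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item $h$ is quasi-homogeneous at every point of $S\cap K$;
\item $C^{-r}\le\etan_r\le Ce^{-r/C}$ for some $C$ and all $r$;
\item $\liminf_{r\to\infty}r^k\etan_r=0$ for every $k$.
\end{enumerate}
If they fail, then $r^{-C}\le\etan_r\le Cr^{-n}$. If some point where \textup{(i)} fails has an exterior double cone, then $\etan_r=\Theta(r^{-n})$.

Suppose moreover that $m=1$ and, if $n=2$, that all branches of $H$ at the points of $S\cap K$ are real. Then the equivalence of \textup{(i)--(iii)} also holds with $\eout_r$ in place of $\etan_r$, and hence for the hierarchy of \cite{tlh}.
\end{theorem}

\begin{proof}
An isolated point of $S$ belongs to $Z$ exactly when $h$ is not quasi-homogeneous there. So $c(Z)=\infty$ if (i) holds, and $c(Z)=n$ otherwise. Theorem~\ref{thm:upper} gives both upper bounds. With Proposition~\ref{prop:lower} it shows that (i) implies (ii), for $\etan_r$ and for $\eout_r$. Clearly (ii) implies (iii).

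Suppose that (i) fails at $a$. By Lemma~\ref{lem:saito}, Proposition~\ref{prop:lower} applies with $M=\{a\}$. It gives the lower bounds on $\etan_r$, so (iii) fails. For $\eout_r$, take a feasible pair $(p,u)$ and write
\[
1=p(a)-(p-1-\dive u)(a)-\dive u(a).
\]
Bound the first two terms by Lemma~\ref{lem:mass}(i), on $\inte B\setminus K$ and on $U$. Bound the third by Lemma~\ref{lem:flux}. The three resulting integrals are those of \eqref{eq:split}, so $1\le r^C\eout_r$.
\end{proof}

\paragraph{Running example}
The curve $h_t=0$ has a single branch at the origin, and it is real. A narrow double cone around the $x_1$-axis misses $K_t$. Hence
\[
\etan_r(K_0)=e^{-\Theta(r)},\qquad\etan_r(K_t)=\Theta(r^{-2})\quad\text{for }0<|t|\le1 .
\]
The hierarchy of \cite{tlh} also converges exponentially only for $t=0$. In the notation of \cite{hl}, $K_t=\{g\le1\}$ with $g=1-h_t$. The threshold is a critical value of $g$ for every $t$, with the same Milnor number $12$, so neither fact separates the two behaviours.

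\begin{corollary}[Vanishing fields, corners and polytopes]\label{cor:corners}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=0pt]
\item The error $\evan_r$ decays exponentially if $S\cap K=\emptyset$. Otherwise it is at least $r^{-C}$.
\item If at some point of $K$ exactly two constraints are active, with independent gradients, then $\evan_r=\Theta(r^{-2})$.
\item If the $g_j$ are affine, or if the gradients of the active constraints are independent at every point of $K$, then $\etan_r=e^{-\Theta(r)}$.
\end{enumerate}
In particular, \textup{(ii)} and \textup{(iii)} both apply to every polytope described by its facets.
\end{corollary}

\begin{proof}
The function $\dive(hv)=h\dive v+v\cdot\nabla h$ vanishes on $S$. So (i) follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:lower}.

For (ii), let $g_1,g_2$ be the active constraints, and let $M$ be a small piece of $\{g_1=g_2=0\}$ around the point. It lies in $S\cap K$ and has dimension $n-2$. Directions near any $\omega$ with $\omega\cdot\nabla g_1>0>\omega\cdot\nabla g_2$ give an exterior double cone. The lower bound follows from Proposition~\ref{prop:lower}, and the upper bound from $c(S)\ge2$.

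For (iii), a product of affine forms is a unit times a homogeneous polynomial at each of its zeros, so $Z=\emptyset$. In the second case, $H$ has normal crossings outside the algebraic set where the active gradients are dependent. This set misses $K$, so $c(Z)=\infty$.
\end{proof}

\begin{proposition}[Every exponent occurs]\label{prop:all}
For $2\le c\le n$ there is a set in $\R^n$, defined by one polynomial, with $c(S)=c(Z)=c$ and with $\etan_r$ and $\evan_r$ both of exact order $r^{-c}$.
\end{proposition}

\begin{proof}
Let $\bar h(x_1,x_2,z):=h_1(x_1,x_2)-|z|^2$, with $h_1$ from the running example and $z\in\R^{c-2}$. By \eqref{eq:saito}, its singularity at the origin is not quasi-homogeneous. Put $h:=\bar h(x_1,|y|^2-1,z)$ with $y\in\R^{n-c+1}$, and $K:=\{h\ge0\}$. Up to a dilation, we may use a box $B$ containing an open centred ball $B'\supset K$. Then $c(S)=c$, and $S\cap K$ is the sphere $M=\{x_1=0,\ z=0,\ |y|=1\}$. It has an exterior double cone around the $x_1$-axis, which we take inside $B'$.

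Average a feasible pair $(p,u)$, with $u$ tangent, over the orthogonal group acting on $y$. This preserves tangency, the inequalities on $B'$ and $K$, and $\int_{B'\setminus K}p$. The $y$-component of the averaged field is $\alpha y$ with $\alpha$ an invariant polynomial. The field descends to a field $\bar u$ tangent to $\{\bar h=0\}$, with $x_2$-component $2(1+x_2)\alpha$, and
\[
\dive u=\dive\bar u+(n-c-1)\alpha .
\]
Both terms vanish on $M$ by Lemma~\ref{lem:saito}. So the averaged $p$ is at least $1$ on $M$, and Lemma~\ref{lem:mass}(ii) gives $\etan_r\ge r^{-c}/C$. Theorem~\ref{thm:upper} gives $\evan_r\le Cr^{-c}$, and it forces $c(Z)=c$.
\end{proof}

\section{Conclusion and outlook}

The speed of a Stokes hierarchy is decided at the singular points of the boundary. Vanishing fields are slowed down by all of them. Tangent fields, which use semidefinite blocks of the same size, are slowed down only where quasi-homogeneity fails. For isolated singularities this is an exact criterion, and it can be tested by the ideal membership \eqref{eq:saito}.

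Three questions remain open. First, our constants come from Baire's theorem and are not effective, unlike the explicit ratio of \cite{hl}. Second, necessity is proved only at isolated singular points. For non-isolated ones, we do not claim that the exponent $c(Z)$ is sharp for every set. Third, when the criterion fails for outward-pointing fields, we obtain algebraic bounds on both sides but not the exact exponent. A similar alternative between exponential and algebraic convergence has been observed numerically for positivity bounds on Feynman integrals \cite{stieltjes}, and the present method may be useful there.

\begin{thebibliography}{99}\small
\bibitem{agv} V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko. \emph{Singularities of Differentiable Maps, Vol.~I}. Birkh\"auser, 1985.
\bibitem{blmt} L. Bos, N. Levenberg, P. Milman, B. A. Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\R^N$. \emph{Indiana Univ. Math. J.} 44, 1995.
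\bibitem{stieltjes} H. Brochet, M. Haensch, J. Henn, B. Hollering, P. Raman, Q. Yang, S. Zoia. The Stieltjes bootstrap for Feynman integrals. arXiv:2609.37536, 2026.
\bibitem{cnm} F. J. Castro-Jim\'enez, L. Narv\'aez-Macarro, D. Mond. Cohomology of the complement of a free divisor. \emph{Trans. Amer. Math. Soc.} 348, 1996.
\bibitem{chevalley} C. Chevalley. On the theory of local rings. \emph{Ann. of Math.} 44, 1943.
\bibitem{dfk} M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.
\bibitem{ega} A. Grothendieck. \'El\'ements de g\'eom\'etrie alg\'ebrique III, premi\`ere partie. \emph{Publ. Math. IH\'ES} 11, 1961.
\bibitem{hl} D. Henrion, J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: Two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269, 2026.
\bibitem{hls} D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. \emph{SIAM Review} 51, 2009.
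\bibitem{herrera} M. Herrera, D. Lieberman. Duality and the de Rham cohomology of infinitesimal neighborhoods. \emph{Invent. Math.} 13, 1971.
\bibitem{hironaka} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79, 1964.
\bibitem{hormander} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{kh} M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. \emph{Optim. Lett.} 12, 2018.
\bibitem{lms} P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. \emph{Proc. ISSAC}, 2019.
\bibitem{las17} J. B. Lasserre. Computing Gaussian and exponential measures of semi-algebraic sets. \emph{Adv. Appl. Math.} 91, 2017.
\bibitem{las19} J. B. Lasserre. Volume of sublevel sets of homogeneous polynomials. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.
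\bibitem{pp} W. Paw{\l}ucki, W. Ple\'sniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. \emph{Math. Ann.} 275, 1986.
\bibitem{reiffen} H.-J. Reiffen. Das Lemma von Poincar\'e f\"ur holomorphe Differentialformen auf komplexen R\"aumen. \emph{Math. Z.} 101, 1967.
\bibitem{saito} K. Saito. Quasihomogene isolierte Singularit\"aten von Hyperfl\"achen. \emph{Invent. Math.} 14, 1971.
\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.
\bibitem{tlh} M. Tacchi, J. B. Lasserre, D. Henrion. Stokes, Gibbs, and volume computation of semi-algebraic sets. \emph{Discrete Comput. Geom.} 69, 2023.
\bibitem{obstruction} An all-orders obstruction to boundary-free positivity bootstraps of Feynman integrals. arXiv:2612.25631, 2026.
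\end{thebibliography}

\end{document}
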